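\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{The Hidden Order of a Trained Neural Network:\\ A Cube-Root Melting Law for Gradient Flow on a Perceptron Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a feed-forward neural network (NN) define a layered Ising model, which is a spin glass before training. Barney, Winer and Galitski observed numerically that training produces a hidden order whose melting temperature $T_c$ grows as a power of time, and they suggested that this order encodes the task. We prove these statements for NNs of any fixed depth with a smooth, odd, monotone, nonlinear activation such as $\tanh$. The task is to learn a binary perceptron on Gaussian inputs. All layers are trained by gradient flow on the population squared hinge loss, starting from Gaussian weights and a zero readout. The widths tend to infinity proportionally, before the training time $t$ does. Then $T_c\sim(At)^{1/3}$, and the product of $T_c$ and the test error converges. Both constants are explicit and independent of the depth. At late times the transition is continuous. Down to any fixed fraction of $T_c$ the ordered phase has two states, and their input-layer magnetizations become parallel to the teacher. We also study the linearized Thouless-Anderson-Palmer (TAP) equations for any training rule that moves the bond matrix of the $N$ spins by $o(\sqrt N)$ in Frobenius norm. Above $\sqrt3$ times the glass temperature, no macroscopic order appears while the paramagnetic solution is linearly stable. The factor $\sqrt3$ cannot be reduced in general.
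\end{abstract}

\tableofcontents

\section{Introduction}

A neural network (NN) can be read as a magnet by placing an Ising spin on each neuron and using the weights as bonds. Random initial weights give a layered Sherrington-Kirkpatrick glass, and training then traces out a path of Hamiltonians. Barney, Winer and Galitski~\cite{BWG} followed this path for NNs trained on MNIST. They located the melting temperature $T_c$ by linearizing the Thouless-Anderson-Palmer (TAP) equations~\cite{TAP,Plefka}. In their data the glass transition gives way to a $\mathbb Z_2$ symmetry breaking transition, and $T_c$ rises as a power of the training time. They proposed that training selects and reinforces an ordered state that represents the task.

Three questions have to be answered to establish this picture. Does the linearized calculation find a true transition of the Gibbs measure? What sets the power law? What is the hidden order?

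Existing spin glass theory does not settle the first question. The free energy of layered glasses with independent Gaussian bonds has recently been identified~\cite{CIM,BM}. TAP representations are known for many models~\cite{CPS,Subag}, and glasses with a planted signal have been analyzed in several regimes~\cite{CI,CFM}. In those models the signal is independent of the disorder. A training update is a function of the disorder, and we will see that such an update can make the linearized calculation fail.

On the learning side, spectral outliers have been derived after one gradient step~\cite{Ba}, from dynamical mean field theory~\cite{LPB}, and in linear teacher-student models~\cite{Park}. The closest precedent for our power law is due to Liu, Liu, Pehlevan and Gore~\cite{Liu}. They obtain the exponent $1/3$ for a single softmax layer under the ansatz that the student stays proportional to the teacher. These works do not determine the Gibbs measure of the trained weights.

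This paper answers all three questions for deep nonlinear NNs that learn a perceptron rule on Gaussian inputs. We keep the Gaussian hidden-layer initialization and the squared hinge loss of Ref.~\cite{BWG}. We use a smooth, odd, monotone activation, start the readout at zero, and train every layer by population gradient flow. In the limit of large proportional widths followed by large times, Theorem~\ref{thm:main} gives
\begin{equation}
T_c\sim(At)^{1/3},\qquad T_c\times(\text{test error})\to\frac{\nu_1}{\pi\mu_1},\qquad A\approx2.77\,\frac{\nu_1}{\mu_1}.
\end{equation}
Here $\mu_1$ and $\nu_1$ are the sizes of the linear and nonlinear parts of the activation in the first layer. The Gibbs measure orders continuously at exactly this $T_c$, and the input spins magnetize along the pattern that defines the labels. No alignment is assumed. It is derived from the random initial condition.

The link to the Gibbs measure is Theorem~\ref{thm:tap}. It applies to any training rule that changes the bond matrix by a vanishing fraction of its Frobenius norm, at temperatures above $\sqrt3$ times the glass temperature. The factor $\sqrt3$ is the best one valid for all architectures.

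In Section~\ref{sec:spin} we define the spin model and prove the results that hold for general training rules. In Section~\ref{sec:training} we state the main theorem, analyze the gradient flow, and identify the order. Section~\ref{sec:conclusion} discusses what remains open.

\section{The spin model of a neural network}\label{sec:spin}

Fix $L\ge1$. Layer $k=0,\dots,L$ has $N_k$ neurons, $N=\sum_kN_k$, and each ratio $N_k/N$ has a positive limit as $N\to\infty$. The weight matrix $W_k\in\mathbb R^{N_k\times N_{k-1}}$ starts from $G_k$. The entries of $G_1,\dots,G_L$ are independent, and those of $G_k$ have law $\mathcal N(0,C_k/N_{k-1})$ with $C_k>0$ fixed.

The bond matrix $J$ is the symmetric $N\times N$ matrix with $W_k$ in block $(k,k-1)$, its transpose in block $(k-1,k)$, and zeros elsewhere. Its initial value is $J_0$. At temperature $T=1/\beta$ we set
\begin{equation}
Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac\beta2\sigma^TJ\sigma\Big)
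\end{equation}
and write $\langle\cdot\rangle$ for the Gibbs average.

We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. Define
\begin{equation}
V_{ij}=\E(J_0)_{ij}^2,\qquad D=\diag\Big(\sum_jV_{ij}\Big),\qquad T_g=\lim_{N\to\infty}\|V\|^{1/2}.
\end{equation}
This $T_g$ is the glass temperature computed in Ref.~\cite{BWG}.

Positive constants $c,C$ may change from line to line and never depend on $N$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. We fix $K$ so that the event $\Omega=\{\max_k\|G_k\|\le K\}$ holds w.h.p., and we work on this event.

\subsection{The TAP free energy}

For $m\in[-1,1]^N$, let $\pi_m$ be the product measure on $\{\pm1\}^N$ with mean $m$, and let $S(m)$ be its entropy. The TAP functional is
\begin{equation}
F(m)=\frac\beta2m^TJm+\frac{\beta^2}4\sum_{ij}V_{ij}(1-m_i^2)(1-m_j^2)+S(m).
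\end{equation}
Its critical points are the solutions of the TAP equations
\begin{equation}\label{eq:tap}
\tanh^{-1}m_i=\beta(Jm)_i-\beta^2m_i\sum_jV_{ij}(1-m_j^2).
\end{equation}

Since $J$ may depend on $J_0$ in any way, we need an estimate that holds for all nearby $J$ at once. The proof adapts the nearly orthogonal replicas of Subag and of Chen, Panchenko and Subag~\cite{Subag,CPS}, together with the correlation rounding of Ref.~\cite{JKR}.

\begin{proposition}\label{prop:free}
Fix $\beta_0<1/T_g$. There is a constant $C$ such that, for each sufficiently small fixed $\delta>0$, w.h.p.
\begin{equation}
\big|\log Z-\max_mF(m)\big|\le C\sqrt\delta\,N
\end{equation}
simultaneously for all $0<\beta\le\beta_0$ and all symmetric $J$ with $\beta\|J-J_0\|_F\le\delta\sqrt N$.
\end{proposition}

\begin{proof}
Put $B=\beta(J-J_0)$. With $B$ held fixed, $\log Z$ and $\max F$ are $CN$-Lipschitz in $\beta$, so it suffices to treat one value of $\beta$.

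Consider the grid of vectors with coordinates in $\{j/N:j\in\mathbb Z,\ |j|<N\}$. It has at most $(2N)^N$ points, and rounding to it changes $F$ by $o(N)$. For a grid point $m$ and configurations $\sigma^1,\dots,\sigma^n$, set
\begin{equation}
\tau^a=\sigma^a-m,\qquad X=\sum_{a=1}^n\tau^a(\tau^a)^T,\qquad
\Lambda=\exp\Big(\frac\beta2\tr J_0X-\frac{\beta^2}4\sum_{ij}V_{ij}X_{ij}^2\Big).
\end{equation}
The average of $\Lambda$ over $J_0$ is $1$. We write $\E_\pi$ for the average over independent $\sigma^a\sim\pi_m$.

\emph{Upper bound.} Take $n=\lceil\sqrt N\rceil$. By Markov's inequality and a union bound, w.h.p. $\log\E_\pi\Lambda\le2N\log N$ at every grid point.

Let $\nu$ be any probability measure on $\{\pm1\}^N$, with mean $m$, covariance $\Sigma$ and entropy $S(\nu)$. Center the replicas at the grid point $\hat m$ nearest to $m$. Bounding each one-site relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(\nu|\pi_{\hat m})\le S(m)-S(\nu)+1$. Under $\nu^{\otimes n}$,
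\begin{gather*}
\E\tau_i\tau_j=\Sigma_{ij}+O(N^{-2}),\qquad
\E\tau_i^2\tau_j^2=(1-m_i^2)(1-m_j^2)+O(|\Sigma_{ij}|+N^{-2}),\\
\E X_{ij}^2=n\E\tau_i^2\tau_j^2+n(n-1)(\E\tau_i\tau_j)^2.
\end{gather*}
Insert these in the variational inequality $\E_{\nu^{\otimes n}}\log\Lambda\le n\,\mathrm{KL}(\nu|\pi_{\hat m})+\log\E_\pi\Lambda$ and divide by $n$. Since $V_{ij}\le C/N$, we obtain
\begin{equation}\label{eq:upper}
S(\nu)+\frac\beta2\E_\nu\sigma^TJ\sigma\le F(m)+\|B\|_F\|\Sigma\|_F
+C\Big(\|\Sigma\|_F+\frac{\|\Sigma\|_F^2}{\sqrt N}+\sqrt N\log N\Big).
\end{equation}

The correlation rounding lemma~\cite{JKR} states the following. For any measure on $\{\pm1\}^N$ and any $1\le\ell\le N$, one can condition on at most $\ell$ coordinates so that the conditional covariance satisfies $\E\|\Sigma\|_F^2\le CN^2/\ell$. Apply it to the Gibbs measure with $\ell=\lceil\delta N\rceil$. Conditioning lowers the average entropy by at most $\ell\log2$. Averaging \eqref{eq:upper} over the conditional measures therefore gives $\log Z\le\max F+C\sqrt\delta N$.

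\emph{Lower bound.} Take $n=\lfloor\delta N\rfloor$ and fix a grid point $m$. Let $R_k$ be $1/N_k$ times the Gram matrix of the restrictions of $\tau^1,\dots,\tau^n$ to layer $k$. Let $v_k$ be the average of $1-m_i^2$ over that layer. By Bernstein's inequality and a net of the unit sphere in $\mathbb R^n$, the event
\[
\mathcal A=\{\|R_k-v_kI\|\le C\sqrt\delta\ \text{ for all }k\}
\]
has probability at least $1/2$ under $\pi_m^{\otimes n}$. On $\mathcal A$ we have
\begin{equation}\label{eq:onA}
\begin{gathered}
\|X\|_F\le2N\sqrt n,\qquad\Big|\sum_a\tau^a\Big|^2\le2nN,\\
\sum_{ij}V_{ij}X_{ij}^2=n\sum_{ij}V_{ij}(1-m_i^2)(1-m_j^2)+O(\sqrt\delta\,nN).
\end{gathered}
\end{equation}
The last relation holds because the sum of $X_{ij}^2$ over block $(k,l)$ is $N_kN_l\tr R_kR_l$.

Let $Y=\E_\pi[\Lambda1_{\mathcal A}]$. Its disorder average is at least $1/2$. With primes denoting an independent set of replicas,
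\[
\E Y^2\le\E_{\pi}\Big[1_{\mathcal A'}\prod_{a=1}^n\exp\Big(\frac{\beta^2}2(\tau^a)^T(V\circ X')\tau^a\Big)\Big].
\]
Let $\Pi$ be the projection onto vectors that are constant on each layer. Then $V\preceq\|V\|\Pi$, and the Schur product theorem gives
\[
\beta^2V\circ X'\preceq Q:=\beta^2\|V\|\,\Pi\circ X'.
\]
The nonzero eigenvalues of $\Pi\circ X'$ are those of the matrices $R'_k$. So on $\mathcal A'$, for small $\delta$, we have $0\preceq Q\preceq(1-c)I$ and $\operatorname{rank}Q\le(L+1)n$. Hoeffding's bound $\E e^{h\cdot\tau}\le e^{|h|^2/2}$, averaged over $h\sim\mathcal N(0,Q)$, yields
\[
\E e^{\tau^TQ\tau/2}\le\det(I-Q)^{-1/2}\le e^{Cn}.
\]
Hence $\E Y^2\le e^{Cn^2}$, and the Paley-Zygmund inequality gives $\Prob(Y\ge1/4)\ge e^{-Cn^2}$.

By \eqref{eq:onA}, $\log Y$ is a $C\sqrt{nN}$-Lipschitz function of the standardized Gaussian weights. Gaussian concentration first gives $\E\log Y\ge-Cn\sqrt{nN}$. It then gives $\log Y\ge-C\sqrt\delta\,nN$ with probability at least $1-e^{-n^2}$. This holds w.h.p. at all grid points at once.

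Finally, $-\log\pi_m(\sigma)=S(m)-\tau\cdot\tanh^{-1}m$. Restricting the sum defining $Z^n$ to $\mathcal A$ gives
\[
n\log Z\ge nF(m)+\log Y-C\sqrt\delta\,nN-\max_{\mathcal A}\Big|(\beta Jm-\tanh^{-1}m)\cdot\sum_a\tau^a+\frac12\tr BX\Big|.
\]
By \eqref{eq:onA} the maximum is at most $CN\sqrt n(\delta\sqrt N+\log N)\le C\sqrt\delta\,nN$. This completes the proof.
\end{proof}

\subsection{Validity of the linearized TAP equations}

Linearizing \eqref{eq:tap} at $m=0$ gives $m=Mm$, where
\begin{equation}
M=\beta J-\beta^2D.
\end{equation}
Let $\lambda$ be the largest eigenvalue of $M$. The criterion of Ref.~\cite{BWG} places the transition at $\lambda=1$. That work uses $\sum_jJ_{ij}^2$ in place of $D_{ii}$, and we check in Section~\ref{ssec:stability} that the difference vanishes for our training program.

Let $v$ be a unit eigenvector for $\lambda$, and put $\kappa=N\sum_iv_i^4$. This quantity measures how localized $v$ is. Let $\lambda_2(J)$ be the second largest eigenvalue of $J$.

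\begin{theorem}\label{thm:tap}
Fix $\varepsilon>0$ and a sequence $\delta_N\to0$. With high probability, the following statements hold uniformly over all symmetric $J$ with $\|J-J_0\|_F\le\delta_N\sqrt N$ and all $T\ge\sqrt3\,T_g+\varepsilon$.
\begin{itemize}
\item[(a)] If $\lambda\le1$, then $m^*=0$ is the only solution of \eqref{eq:tap}.
\item[(b)] If $\lambda>1$ and $T\ge(1+\varepsilon)\lambda_2(J)$, then \eqref{eq:tap} has exactly two nonzero solutions $\pm m^*$, and
\begin{equation}\label{eq:size}
\frac{\lambda-1}{20\kappa\|M\|}\le\frac{|m^*|^2}N\le C(\lambda-1).
\end{equation}
\end{itemize}
In both cases, with the supremum taken over symmetric matrices,
\begin{equation}\label{eq:gibbs}
\sup_{\|U\|_F=1}\big\langle|\sigma^TU\sigma-m^{*T}Um^*|\big\rangle=o(N).
\end{equation}
\end{theorem}

Relation \eqref{eq:gibbs} implies that the overlap of two Gibbs samples concentrates on $\pm|m^*|^2/N$. In this sense the system is a paramagnet when $m^*=0$, and it has two states with magnetizations $\pm m^*$ when $|m^*|^2$ is of order $N$.

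\begin{proof}
We use convexity in the variables $p_i=m_i^2$, an idea familiar from uniqueness proofs for elliptic equations~\cite{BO}. Expanding the entropy gives
\begin{gather}
F(0)-F(m)=\tfrac12m^T(I-M)m+\Psi(p),\label{eq:landau}\\
\Psi(p)=\sum_i\psi(p_i)-\frac{\beta^2}4p^TVp,\qquad\psi(y)=\sum_{j\ge2}\frac{y^j}{2j(2j-1)}.\nonumber
\end{gather}
Both $\Psi$ and $\nabla\Psi$ vanish at $0$. The assumption on $T$ gives
\[
\nabla^2\Psi\succeq\Big(\frac16-\frac{\beta^2\|V\|}2\Big)I\succeq cI.
\]

Let $m^*$ be any solution of \eqref{eq:tap}, and put $\Gamma=I-M+2\diag\nabla\Psi(p^*)$. The TAP equations say that $\Gamma m^*=0$. Therefore
\begin{equation}\label{eq:zero}
0=m^{*T}\Gamma m^*\ge(1-\lambda)|m^*|^2+c|m^*|^4/N.
\end{equation}
This proves (a) and the upper bound in \eqref{eq:size}. For every $m$ we also have
\begin{align}
F(m^*)-F(m)&=\tfrac12m^T\Gamma m+\Psi(p)-\Psi(p^*)-\nabla\Psi(p^*)\cdot(p-p^*)\nonumber\\
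&\ge\tfrac12m^T\Gamma m+\frac cN\big(|m|^2-|m^*|^2\big)^2.\label{eq:breg}
\end{align}

In case (b), the maximum of $F$ is not at $0$, by \eqref{eq:landau}. It is not on the boundary of the cube, where the entropy has infinite slope. So a nonzero solution exists. Let $m^*$ be any one of them.

Since $2\partial_i\Psi\ge-\beta^2D_{ii}$, we have $\Gamma\succeq I-\beta J$. The second smallest eigenvalue of $\Gamma$ is thus at least $\varepsilon/(1+\varepsilon)$. As $\Gamma m^*=0$, it follows that $m^T\Gamma m\ge c|m_\perp|^2$, where $m_\perp$ is the part of $m$ orthogonal to $m^*$. Now use the identity
\[
\|mm^T-m^*m^{*T}\|_F^2=(|m|^2-|m^*|^2)^2+2|m^*|^2|m_\perp|^2
\]
in \eqref{eq:breg} to get
\begin{equation}\label{eq:growth}
F(m^*)-F(m)\ge\frac cN\|mm^T-m^*m^{*T}\|_F^2.
\end{equation}
So every nonzero solution is a global maximizer, and the maximizer is unique up to sign. In case (a), \eqref{eq:growth} follows from \eqref{eq:breg} with $\Gamma=I-M\succeq0$.

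For the lower bound in \eqref{eq:size}, let $m$ be the vector $y\sqrt Nv$ with its entries clipped to $[-1,1]$. Each of $|m-y\sqrt Nv|^2$, $\ y^2N-|m|^2$ and $\Psi(p)$ is at most $y^4\kappa N$. Since $(M-\lambda)v=0$ and $\|M\|\ge\lambda>1$, Eq.~\eqref{eq:landau} gives
\[
F(m)-F(0)\ge\frac N2\big[(\lambda-1)y^2-5\|M\|\kappa y^4\big].
\]
Optimize over $y$ and compare with $F(m^*)-F(0)\le(\lambda-1)|m^*|^2/2$.

To prove \eqref{eq:gibbs}, fix $h>0$ and apply Proposition~\ref{prop:free} to $J$ and to $J\pm2hU/\beta$. By \eqref{eq:growth},
\[
\log\big\langle e^{\pm h(\sigma^TU\sigma-m^{*T}Um^*)}\big\rangle\le\max_{y\ge0}\Big(hy-\frac{cy^2}N\Big)+o(N)\le Ch^2N+o(N).
\]
Jensen's inequality bounds the left side of \eqref{eq:gibbs} by $ChN+o(N)$, and $h$ is arbitrary.
\end{proof}

At lower temperatures an update that depends on the disorder can produce order before any linear instability occurs.

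\begin{proposition}\label{prop:sharp}
Let $L=1$, $N_0=N_1$ and $C_1=1$, so that $T_g=1$. For every $T_0\in(1,\sqrt3)$ there are a temperature $T\in(T_0,\sqrt3)$ and a weight update of bounded Frobenius norm for which, w.h.p., $\lambda<1$ and yet $\|\langle\sigma\sigma^T\rangle\|_F\ge cN$.
\end{proposition}

\begin{proof}
Let $e$ be the constant unit vector in $\mathbb R^{N_0}$, and take
\[
W_1=(I-ee^T)G_1(I-ee^T)+(T_0+1/T_0)ee^T.
\]
Here $D=I$ and $\|G_1\|\to2$. So w.h.p. $\lambda=\beta(T_0+1/T_0)-\beta^2$, which equals $1$ at $T_0$ and is smaller for all $T>T_0$. For the vector $m$ with all entries equal to $y$,
\[
F(m)-F(0)=N\Big[\frac{\lambda-1}2y^2+\Big(\frac{\beta^2}4-\frac1{12}\Big)y^4+O(y^6)\Big].
\]
This is positive at $T_0$ for a small fixed $y$, and hence also at some $T$ slightly above $T_0$. There $\log Z\ge F(0)+cN$ by Proposition~\ref{prop:free}.

The partition function $Z_0$ of $J_0$ has mean $e^{F(0)}$, so $\log Z_0\le F(0)+o(N)$ w.h.p. Jensen's inequality gives $\frac\beta2\langle\sigma^T(J-J_0)\sigma\rangle\ge\log(Z/Z_0)\ge cN$. The claim follows since $\|J-J_0\|_F$ is bounded.
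\end{proof}

\section{Evolution under gradient flow}\label{sec:training}

\subsection{The training program}

The input is $x\sim\mathcal N(0,I_{N_0})$. Fix a teacher pattern $\xi\in\{\pm1\}^{N_0}$ and put $w=\xi/\sqrt{N_0}$. The label is $y=\sign s$, where $s=w\cdot x$. The NN has parameters $\theta=(W_1,\dots,W_L,a)$ and computes
\begin{equation}
x_0=x,\qquad h_k=W_kx_{k-1},\qquad x_k=\phi(h_k),\qquad f=a\cdot x_L.
\end{equation}
We assume that $\phi$ is odd, nondecreasing, not linear, and $C^2$ with bounded $\phi'$ and $\phi''$. Training is gradient flow on the squared hinge loss:
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla\cL(\theta),\qquad\cL(\theta)=\E_x(1-yf)_+^2,\qquad\theta(0)=(G_1,\dots,G_L,0).
\end{equation}
The test error is $\cE=\Prob_x(yf\le0)$. The single output neuron is left out of the spin model, since its bonds would change the energy by only $O(\sqrt N)$.

Let $z$ denote an independent standard Gaussian variable. Define $q_1=C_1$, $q_{k+1}=C_{k+1}\E\phi(\sqrt{q_k}z)^2$, and
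\begin{equation}
\mu_k=\E\phi'(\sqrt{q_k}z),\qquad\chi_k(h)=\phi(h)-\mu_kh,\qquad\nu_k=\big(\E\chi_k(\sqrt{q_k}z)^2\big)^{1/2}.
\end{equation}
The assumptions on $\phi$ make $\mu_k$ and $\nu_k$ positive. Set
\begin{equation}
H(n)=\sqrt{2/\pi}\;\E(1+nz)_+^3,\qquad A=\frac{\nu_1}{\mu_1}\min_{n>0}\frac{H(n)}n\approx2.77\,\frac{\nu_1}{\mu_1}.
\end{equation}
Following Ref.~\cite{BWG}, let $T_c=T_c(t)$ be the largest temperature at which $\lambda=1$ for the bond matrix at time $t$.

\begin{theorem}\label{thm:main}
For the training program above and every $\varepsilon\in(0,1)$, there is a time $t_\varepsilon$ such that the following hold w.h.p. for each fixed $t\ge t_\varepsilon$.
\begin{itemize}
\item[(a)] The temperature $T_c$ exists and satisfies
\begin{equation}
\Big|\frac{T_c}{(At)^{1/3}}-1\Big|\le\varepsilon,\qquad\Big|T_c\,\cE-\frac{\nu_1}{\pi\mu_1}\Big|\le\varepsilon.
\end{equation}
\item[(b)] For $T\ge T_c$ the only TAP solution is $m^*=0$. For $\varepsilon T_c\le T<T_c$ there are exactly two nonzero solutions $\pm m^*$. In both ranges the Gibbs measure satisfies \eqref{eq:gibbs}.
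\item[(c)] There is a random variable $\kappa_N$, bounded in probability as $N\to\infty$, such that
\begin{equation}
\kappa_N^{-1}(T_c-T)\le|m^*|^2/N\le\kappa_N(T_c-T)\qquad\text{for all }\ \varepsilon T_c\le T<T_c.
\end{equation}
\item[(d)] In the same range, the restriction of $m^*$ to the input layer has norm at least $c\varepsilon|m^*|$, and it makes an angle of at most $\varepsilon$ with $\xi$ or $-\xi$.
\end{itemize}
\end{theorem}

Parts (b) and (c) show that $T_c$ is the true melting temperature and that the magnetization has critical exponent $1/2$. Part (d) identifies the hidden order. The rest of this section is the proof.

\subsection{Stability of the flow}\label{ssec:stability}

We measure $\theta$ in the Euclidean norm of all its entries.

\begin{lemma}\label{lem:lip}
Fix $R$. On the set where all $\|W_k\|$ and $|a|$ are at most $R$, the gradient $\nabla\cL$ is bounded and Lipschitz, uniformly in $N$. For two points $\theta,\theta'$ of this set and any fixed $p\ge2$, we have $(\E_x|h_k-h'_k|^p)^{1/p}\le C|\theta-\theta'|$.
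\end{lemma}

\begin{proof}
Each $x_k$ is an odd, $C$-Lipschitz function of $x$. Gaussian concentration gives $\|e\cdot x_k\|_{L^p}\le C|e|$ for every vector $e$. By Minkowski's inequality,
\begin{equation}\label{eq:subg}
(\E_x|Ux_k|^p)^{1/p}\le C\|U\|_F
\end{equation}
for every matrix $U$. The bound on $h_k-h'_k=(W_k-W'_k)x_{k-1}+W'_k(x_{k-1}-x'_{k-1})$ follows by induction, and so does the same bound on $f-f'$.

The vectors $g_k=\partial f/\partial h_k$ obey $g_L=\phi'(h_L)\circ a$ and $g_k=\phi'(h_k)\circ W_{k+1}^Tg_{k+1}$. They are bounded in norm, and $|g_k-g'_k|\le C|\theta-\theta'|+C\sum_l|h_l-h'_l|$.

The derivative of $\cL$ along a change $U$ of $W_k$ is $-2\E_x[(1-yf)_+\,y\,g_k\cdot Ux_{k-1}]$, and there is a similar formula for $a$. When $\|U\|_F=1$, each of $(1-yf)_+$, $g_k$ and $Ux_{k-1}$ is a bounded Lipschitz function of $\theta$ with values in $L^3$. H\"older's inequality finishes the proof.
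\end{proof}

Since $\cL(\theta(0))=1$ and $\dot\cL=-|\dot\theta|^2$, the flow exists for all times and
\begin{equation}\label{eq:sqrt}
|\theta(t)-\theta(0)|\le\sqrt t.
\end{equation}
By Lemma~\ref{lem:lip} and Gr\"onwall's inequality, $\theta(t)$ is a Lipschitz function of $G=(G_1,\dots,G_L)$ on $\Omega$. The constant depends on $t$ but not on $N$.

By a \emph{symmetry} we mean a permutation of the neurons in a hidden layer, or an orthogonal map of the input layer that fixes $w$. Symmetries preserve $\Omega$ and the law of $G$, and they commute with the flow. Together with Lipschitz dependence, this prevents training from concentrating on a few neurons. Let $e_1,\dots,e_N$ be the coordinate vectors.

\begin{lemma}\label{lem:deloc}
Let $P=P(G)$ be a matrix with $N$ columns which, on $\Omega$, is bounded by $\Lambda$ and $\Lambda$-Lipschitz in Frobenius norm. Suppose that $|Pe|$ is unchanged when a symmetry acts on both $G$ and $e$. Then for all $i$ and all $\alpha\ge1$,
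\[
\Prob\big(\Omega\cap\{|Pe_i|>C\Lambda\alpha/\sqrt N\}\big)\le e^{-\alpha^2}.
\]
\end{lemma}

\begin{proof}
Let $e$ be a coordinate vector of a hidden layer, or a unit vector of the input layer orthogonal to $w$. Its orbit under the symmetries contains at least $cN$ orthonormal vectors, so $\E[1_\Omega|Pe|^2]\le C\Lambda^2/N$. A $\Lambda$-Lipschitz extension of $|Pe|$ to all $G$ therefore has median at most $C\Lambda/\sqrt N$. The weights have variance $O(1/N)$, so Gaussian concentration gives the tail bound for $e$. An input coordinate vector is $\pm w/\sqrt{N_0}$ plus a vector of norm at most one orthogonal to $w$, which covers the remaining case.
\end{proof}

With $P=J-J_0$ this gives $\max_i|(J-J_0)e_i|\to0$ in probability. Hence $\sum_jJ_{ij}^2=D_{ii}+o(1)$ uniformly in $i$, and our $M$ agrees with that of Ref.~\cite{BWG} up to $o(1)$ in operator norm.

\subsection{The equivalent noisy linear network}

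Define vectors that do not depend on the input by
\begin{equation}
b_L=a,\qquad b_{k-1}=\mu_kW_k^Tb_k.
\end{equation}
Substituting $\phi(h)=\mu_kh+\chi_k(h)$ layer by layer gives the exact identity
\begin{equation}\label{eq:tele}
f=b_0\cdot x+\sum_{k=1}^Lb_k\cdot\chi_k(h_k).
\end{equation}
We will show that the nonlinear terms act as independent Gaussian noise. The signal strength $\rho$ and noise strength $n\ge0$ are defined by
\begin{equation}
\rho=b_0\cdot w,\qquad b_0^\perp=b_0-\rho w,\qquad n^2=|b_0^\perp|^2+\sum_{k=1}^L\nu_k^2|b_k|^2.
\end{equation}

Gaussian equivalence of this kind has been developed for shallow~\cite{HuLu} and deep~\cite{CKZ,BPH,SDCL} random features. We prove the version that we need, in which the weights may depend on their initial values. Fix $R$, and call $\theta$ \emph{admissible} if $|\theta-\theta(0)|\le R$ and $|b_k|_\infty\le RN^{-1/3}$ for $1\le k\le L$.

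\begin{lemma}\label{lem:gauss}
With high probability, uniformly over admissible $\theta$, the law of $(s,f)$ is within $o(1)$ of the law of $(s,\rho s+nz)$ in the $2$-Wasserstein distance.
\end{lemma}

\begin{proof}
Tildes refer to the untrained NN. Put $\zeta_0=x$, $\nu_0=1$ and $\zeta_k=\chi_k(\tilde h_k)$. For $1\le l\le k$, let $B_{kl}$ be the Jacobian of $\zeta_k$ with respect to $\tilde h_l$.

\emph{Step 1: averages in the untrained NN.} We claim that w.h.p.
\begin{equation}\label{eq:untrained}
\big\|\E_x\zeta_k\zeta_l^T-\nu_k^2\delta_{kl}I\big\|=o(1),\qquad\|\E_xB_{kl}\|\le N^{-1/5}.
\end{equation}
In this step $\lesssim$ hides powers of $\log N$. Fix $k\ge1$, and write $\chi=\chi_k$ and $q=q_k$. Let $X,X'$ be the values of $\tilde x_{k-1}$ at independent inputs $x,x'$. For a row $g$ of $G_k$, the pair $(g\cdot X,g\cdot X')$ is conditionally Gaussian. Its covariance $Q$ is $C_k/N_{k-1}$ times the Gram matrix of $X,X'$.

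Over inputs and weights together, every $L^p$ norm of $Q-qI$ is $O(N^{-1/2})$. This follows by induction on $k$. The next matrix $Q$ is an average of $N_k$ conditionally independent terms. By Gaussian interpolation and the oddness of $\phi$, their mean is within $C(1+\|Q\|)\|Q-qI\|$ of $q_{k+1}I$.

By Markov's inequality, we may thus condition on matrices $G_1,\dots,G_{k-1}$ of norm at most $K$ for which $\E_{x,x'}\|Q-qI\|^6\lesssim N^{-3}$.

Let $\cK(Q)=\E\chi(h)\chi(h')$ for $(h,h')\sim\mathcal N(0,Q)$. Under $\mathcal N(0,q)$, the function $\chi$ is orthogonal to all polynomials of degree at most two. Differentiating the Gaussian density $j$ times in $Q$ multiplies it by a polynomial of total degree $2j$. Hence the derivatives of $\cK$ of orders $0,1,2$ vanish at $qI$, and
\begin{equation}\label{eq:cubic}
|\nabla^j\cK(Q)|\le C\|Q-qI\|^{3-j}\qquad(j=0,1,2)
\end{equation}
when $\|Q-qI\|\le q/2$. For $j=0$ this holds for all $Q$, since $\chi$ grows at most linearly.

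Consider first $l=k$. An off-diagonal entry of $\E_x\zeta_k\zeta_k^T$ has mean square $\E_{x,x'}\cK(Q)^2\lesssim N^{-3}$. So the off-diagonal part has vanishing Frobenius norm. By \eqref{eq:subg}, the functions $(\E_x\chi(g\cdot X)^2)^{1/2}$ and $\E_x\chi'(g\cdot X)$ are $C$-Lipschitz in $g$. The first has mean square $\nu_k^2+o(1)$, and the mean of the second has absolute value $\lesssim N^{-1/2}$. Gaussian concentration and a union bound over the rows complete this case.

For $l<k$, both matrices in \eqref{eq:untrained} have independent, identically distributed rows. These are, respectively,
\[
\varrho(g)=\E_x[\chi(g\cdot X)\zeta_l]\qquad\text{and}\qquad\varrho(g)=\E_x[\chi'(g\cdot X)Y^Tg],
\]
where $Y=\partial X/\partial\tilde h_l$ has norm at most $C$. We check that $\E_g(e\cdot\varrho)^2\lesssim N^{-3/2}$ for every unit vector $e$.

In the first case this quantity is $\E_{x,x'}[\cK(Q)(e\cdot\zeta_l)(e\cdot\zeta'_l)]$, and the Cauchy-Schwarz inequality suffices. In the second case it is the average over $x,x'$ of the mixed derivative of $\cK(Q)$ when $X$ and $X'$ move in the directions $Ye$ and $Y'e$. If $\|Q-qI\|\le q/2$, the first derivatives of $Q$ are $O(N^{-1/2})$ and its mixed derivative is $O(N^{-1})$. Then \eqref{eq:cubic} bounds the mixed derivative of $\cK$ by $C\|Q-qI\|/N$. Otherwise the same bound holds because $\chi'$ is bounded.

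It follows that $\E|\varrho|^2\lesssim N^{-1/2}$. By \eqref{eq:subg}, the Jacobian of $\varrho$ has norm at most $C(1+|g|)$. The Gaussian Poincar\'e inequality in $L^4$ then shows that $|\varrho|-\E|\varrho|$ has $L^4$ norm $O(N^{-1/2})$. So the rows $\varrho_i$ satisfy $\E\max_i|\varrho_i|^2\lesssim N^{-1/2}$.

Rudelson's inequality~\cite[Theorem 5.48]{Vershynin} bounds the expected norm of such a matrix by
\[
\big(N\|\E\varrho\varrho^T\|\big)^{1/2}+C\big(\log N\;\E\max_i|\varrho_i|^2\big)^{1/2}\lesssim N^{-1/4}.
\]
This proves \eqref{eq:untrained}. The remaining steps hold for every $G\in\Omega$ satisfying \eqref{eq:untrained}, so they are uniform in $\theta$. All $L^p$ norms in them are taken over $x$.

\emph{Step 2: backpropagated vectors have small entries.} Fix $k\ge1$, and let $d_l=B_{kl}^Tb_k$ be the gradient of $b_k\cdot\zeta_k$ with respect to $\tilde h_l$. Then
\[
p_k=b_k,\quad d_k=\chi_k'(\tilde h_k)\circ p_k,\qquad p_l=G_{l+1}^Td_{l+1},\quad d_l=\phi'(\tilde h_l)\circ p_l\quad(l<k).
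\]
Put $\varpi_l=\max_{j\ge l}|p_j|_\infty$. Differentiating the recursion shows that the Jacobian of $d_l$ in $x$ has norm at most $C\varpi_l$. Also $|\E_xd_l|\le CN^{-1/5}$ by \eqref{eq:untrained}. The Poincar\'e inequality in $L^p$, applied to each coordinate of $p_l$, gives
\[
\|\varpi_l\|_{L^p}\le CN^{1/p}\big(N^{-1/5}+\|\varpi_{l+1}\|_{L^p}\big).
\]
Start from $\varpi_k\le RN^{-1/3}$ and take $p=10L$. Then $\|\varpi_1\|_{L^p}\le CN^{-1/10}$. One more use of the Poincar\'e inequality yields
\begin{equation}\label{eq:small}
\|\E_xd_ld_l^T\|=o(1).
\end{equation}
Moreover, the operator norm of the Hessian of $b_k\cdot\zeta_k$ in $x$ is at most $C\varpi_1$, which is $o(1)$ in $L^4$.

\emph{Step 3: comparison with the trained NN.} Let $\hat d_l$ be the gradient of $b_k\cdot\chi_k(h_k)$ with respect to $h_l$. We have $|\hat d_k-d_k|\le C|b_k|_\infty|h_k-\tilde h_k|$. For $l<k$,
\[
|\hat d_l-d_l|\le C|\hat d_{l+1}-d_{l+1}|+C|(W_{l+1}-G_{l+1})^Td_{l+1}|+C\varpi_1|h_l-\tilde h_l|.
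\]
The middle term is $o(1)$ in $L^2$, by \eqref{eq:small} and $\|W_{l+1}-G_{l+1}\|_F\le R$. So is the last term, by Step 2 and Lemma~\ref{lem:lip}. By induction, the input gradients $W_1^T\hat d_1$ and $G_1^Td_1$ differ by $o(1)$ in $L^2$.

Both $b_k\cdot\chi_k(h_k)$ and $b_k\cdot\zeta_k$ are odd in $x$, so they have mean zero. The Poincar\'e inequality and \eqref{eq:tele} now give
\[
f=\tilde f+o(1)\ \text{ in }L^2,\qquad\tilde f=\sum_{k=0}^Lb_k\cdot\zeta_k.
\]
By \eqref{eq:untrained}, the covariance of $(s,\tilde f)$ is within $o(1)$ of that of $(s,\rho s+nz)$.

We finish with Chatterjee's second order Poincar\'e inequality~\cite{Chatterjee}. For a $C^2$ function $g$ of a standard Gaussian vector, it bounds the total variation distance to the normal law with the same mean and variance by
\[
2\sqrt5\,(\E|\nabla g|^4)^{1/4}(\E\|\nabla^2g\|^4)^{1/4}/\operatorname{Var}g.
\]
Take any sequence of admissible points along which $(\rho,n)$ converges. By Step 2, every linear combination of $s$ and $\tilde f$ converges to the required normal law; if its variance tends to zero this is immediate. Fourth moments are bounded, so the joint law converges in the $2$-Wasserstein distance. Since $(\rho,n)$ is bounded, the claimed uniformity follows.
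\end{proof}

For admissible $\theta$ we conclude that
\begin{equation}\label{eq:equiv}
\cL=\Phi(\rho,n)+o(1),\qquad\Phi(\rho,n)=\E(1-\rho|s|-nz)_+^2.
\end{equation}
When $\rho$ is bounded below by a positive constant, we also have $\cE=\pi^{-1}\arctan(n/\rho)+o(1)$.

Fix $t$. Apply Lemma~\ref{lem:deloc} to the row vectors $b_k^T$, extended by zeros, on a time grid of spacing $1/N$. It shows that w.h.p. the whole trajectory on $[0,t]$ is admissible, for a suitable $R=R(t)$.

We can also differentiate \eqref{eq:equiv}. With independent standard Gaussian vectors $z_k$,
\[
\Phi=\E\Big(1-\sign(w\cdot z_0)\sum_{k=0}^L\nu_kb_k\cdot z_k\Big)_+^2.
\]
So $\Phi$, like $\cL$, has a Lipschitz gradient as a function of $\theta$. Along an admissible segment of bounded length, difference quotients with step $h$ show that the two derivatives differ by at most $Ch+o(1)/h$. They therefore differ by $o(1)$.

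We use three kinds of segments, all admissible after enlarging $R$. Changing $W_1$ leaves $b_1,\dots,b_L$ fixed. Rescaling $a$ rescales every $b_k$. If $L\ge2$ and $b_2\ne0$, moving $W_2$ in the direction $U_2=b_2b_2^TW_2/|b_2|^2$ rescales $b_0$ and $b_1$ and fixes the others. Put
\[
\gamma_1=-\partial_\rho\Phi,\qquad\gamma_2=n^{-1}\partial_n\Phi=2\Prob(\rho|s|+nz<1).
\]
Uniformly on $[0,t]$, the three choices give
\begin{align}
\dot W_1&=\mu_1b_1(\gamma_1w-\gamma_2b_0^\perp)^T+o(1),\label{eq:E1}\\
a\cdot\dot a&=\gamma_1\rho-\gamma_2n^2+o(1),\label{eq:E2}\\
\tr U_2^T\dot W_2-a\cdot\dot a&=\gamma_2\sum_{k\ge2}\nu_k^2|b_k|^2+o(1).\label{eq:E3}
\end{align}
The error in \eqref{eq:E1} is in Frobenius norm.

\subsection{Growth of the bond matrix outlier}

Let $r=|W_1w|$ and $u=W_1w/r$. We regard $w$ and $u$ as vectors in $\mathbb R^N$ supported on layers $0$ and $1$. We write $o_t(1)$ for a quantity bounded by a deterministic function of $t$ that tends to zero as $t\to\infty$. In this subsection the constants $c,C$, including those in $\asymp$, depend on neither $N$ nor $t$.

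\begin{proposition}\label{prop:outlier}
For each sufficiently large fixed $t$, w.h.p.
\begin{equation}
r=(1+o_t(1))(At)^{1/3},\qquad r\cE=\frac{\nu_1}{\pi\mu_1}+o_t(1),\qquad\|J-r(uw^T+wu^T)\|=o_t(1)\,r.
\end{equation}
\end{proposition}

The proof shows that $r\cL$ is almost decreasing. This is in the spirit of the margin monotonicity of Lyu and Li for homogeneous NNs~\cite{LyuLi}. Our NN is not homogeneous, and the lower bound on $r\cL$ comes from the nonlinear noise of the first layer.

\begin{proof}
\emph{Step 1: the initial descent.} At $\theta(0)$, move $a$ in the direction $a_1=G_L\cdots G_1w$. The norm of $a_1$ converges in probability to a positive constant, and the segment is admissible by Lemma~\ref{lem:deloc}. The derivative of $\Phi$ along it is $-2\E|s|\,\mu_1\cdots\mu_L|a_1|^2$.

Hence $|\nabla\cL|\ge c$ at time $0$. By Lemma~\ref{lem:lip} and Gr\"onwall's inequality, such a bound persists on $[0,1]$. So $\Phi\le1-c$ throughout $[1,t]$. Jensen's inequality gives $\Phi\ge(1-\rho\E|s|)_+^2$, and thus $\rho\ge c$ there.

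\emph{Step 2: estimates on $\Phi$.} Put $g(v)=\E(1-v+nz)_+^2$ and $\omega=(1+n)/\rho$. Then
\[
\Phi=\frac{\sqrt{2/\pi}}\rho\int_0^\infty g(v)e^{-v^2/2\rho^2}\,dv,\qquad\gamma_1\rho=\E[(1-s^2)g(\rho|s|)]\le\Phi.
\]
Replace the exponential by $1+O(v^2/\rho^2)$, and use $H(n)\asymp(1+n)^3$ and $\partial_ng=2n\Prob(1+nz>v)$. For small $\omega$ this gives
\begin{equation}\label{eq:asym}
\Phi=(1+O(\omega^2))\frac{H(n)}{3\rho},\qquad\gamma_1\rho=(1+O(\omega^2))\frac{H(n)}{3\rho},\qquad\gamma_2n=(1+O(\omega^2))\frac{H'(n)}{3\rho}.
\end{equation}
Since $g(v)\ge c(1+n)^2$ for $v\le(1+n)/2$, we also have
\begin{equation}\label{eq:low}
\Phi\ge c(1+n)^2\min(\omega,1).
\end{equation}
These estimates imply that on $[1,t]$
\begin{equation}\label{eq:ratio}
\max(c,1-C\Phi^2)\le\gamma_1\rho/\Phi\le1.
\end{equation}
Indeed, for small $\omega$ this follows from \eqref{eq:asym} and $\omega\le C\Phi$. Otherwise \eqref{eq:low} confines $(\rho,n)$ to a compact set on which $\Phi$ and $\gamma_1\rho$ are positive.

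\emph{Step 3: the exponent.} Since $\rho=\mu_1r\,b_1\cdot u$ and $n\ge\nu_1|b_1|$,
\begin{equation}\label{eq:noise}
rn/\rho\ge\nu_1/\mu_1.
\end{equation}
By \eqref{eq:low}, $\Phi\ge c\min(1/r,1)$. By \eqref{eq:sqrt} this is bounded below on $[1,t]$ uniformly in $N$. So the additive errors $o(1)$ in \eqref{eq:equiv}--\eqref{eq:E3} are also negligible relative to $\Phi$.

Equation \eqref{eq:E1} gives $r\dot r=\gamma_1\rho+o(1)$. Hence \eqref{eq:ratio} holds with $r\dot r/\cL$ in the middle and $\cL$ in place of $\Phi$, up to $o(1)$. In particular $r$ increases. At time $1$ we have $\rho\ge c$ and $|b_1|\le C$, so $r\ge c$. Thus $r\cL\ge c$ on $[1,t]$.

The component of $\dot W_1$ along $uw^T$ is $\dot r$. Let $\dot\theta_\perp$ be the rest of $\dot\theta$, so that $-\dot\cL=\dot r^2+|\dot\theta_\perp|^2$. Then
\[
\frac d{d\tau}\log(r\cL)+\frac{|\dot\theta_\perp|^2}\cL=\frac{\dot r}r\Big(1-\frac{r\dot r}\cL\Big)\le-C\cL\dot\cL+o(1).
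\]
Here we used \eqref{eq:ratio} and $\dot r/r=\dot r^2/(r\dot r)\le-C\dot\cL/\cL$. For $1\le\tau_1\le\tau_2\le t$, integration yields
\begin{equation}\label{eq:lyap}
\log\frac{(r\cL)(\tau_2)}{(r\cL)(\tau_1)}+\int_{\tau_1}^{\tau_2}\frac{|\dot\theta_\perp|^2}\cL\,d\tau\le C\cL(\tau_1)^2+o(1).
\end{equation}
So $r\cL\asymp1$, and therefore $r^2\dot r\asymp1$. For $\tau\in[1,t]$ we obtain
\begin{equation}\label{eq:rough}
r\asymp\tau^{1/3},\qquad\cL\asymp\tau^{-1/3},\qquad\int_1^t\tau^{1/3}|\dot\theta_\perp|^2d\tau\le C,\qquad\int_1^\tau|\dot\theta_\perp|\le C\tau^{1/3}.
\end{equation}
The last bound follows from the previous one by the Cauchy-Schwarz inequality. It implies $\|W_k\|\le C\tau^{1/3}$ for $k\ge2$.

\emph{Step 4: the constant.} Once $\tau$ exceeds a fixed constant, \eqref{eq:low} gives $\omega\le C\tau^{-1/3}$. Then \eqref{eq:asym} and \eqref{eq:noise} give
\begin{equation}\label{eq:product}
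r\Phi=(1+O(\tau^{-2/3}))\,\frac{rn}\rho\cdot\frac{H(n)}{3n}\ge(1-C\tau^{-2/3})\frac A3.
\end{equation}
Both factors $rn/\rho$ and $H(n)/n$ are bounded below, and their product is bounded above. It follows that
\[
n\asymp1,\quad\rho\asymp r,\quad|b_1|\asymp1,\quad|a|\le C,\quad\gamma_1\asymp\tau^{-2/3},\quad\gamma_2\asymp\tau^{-1/3}.
\]

Put $\eta=(\log t)^{-1/2}$. By the third bound in \eqref{eq:rough}, there is a time $\tau_*\in[t^{1/4},t^{1/2}]$ at which $|\dot\theta_\perp|\le C\eta\tau_*^{-2/3}$. The velocities $(I-uu^T)\dot W_1w$, $\dot W_1(I-ww^T)$, $\dot W_2$ and $\dot a$ are all parts of $\dot\theta_\perp$. At $\tau_*$, Eqs.~\eqref{eq:E1} and \eqref{eq:E3} therefore give
\begin{equation}\label{eq:stationary}
|(I-uu^T)b_1|\le C\eta,\qquad|b_0^\perp|\le C\eta,\qquad\sum_{k\ge2}\nu_k^2|b_k|^2\le C\eta.
\end{equation}
The last bound uses $\|U_2\|_F\le\|W_2\|\le C\tau_*^{1/3}$, and it is vacuous for $L=1$.

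By \eqref{eq:stationary}, the inequality \eqref{eq:noise} is an equality at $\tau_*$ up to $o_t(1)$. Equations \eqref{eq:E2} and \eqref{eq:asym} give $|H(n)-nH'(n)|\le C\eta$ at the same time. The function $H-nH'$ has derivative $-nH''<0$, and its only zero is the minimizer of $H(n)/n$. So both factors in \eqref{eq:product} are within $o_t(1)$ of their minimal values, and $(r\cL)(\tau_*)=A/3+o_t(1)$.

Now apply \eqref{eq:lyap} with $\tau_1=\tau_*$, together with the lower bound in \eqref{eq:product}. We find
\begin{equation}\label{eq:sharp}
r\cL=\frac A3+o_t(1)\ \text{ on }[\tau_*,t],\qquad\int_{\tau_*}^t\frac{|\dot\theta_\perp|^2}\cL\,d\tau=o_t(1).
\end{equation}
On $[\tau_*,t]$ the derivative of $r^3$ is $3r\cL(1+o_t(1))=A+o_t(1)$. Since $\tau_*\le\sqrt t$, the first claim follows.

Equations \eqref{eq:product} and \eqref{eq:sharp} force $rn/\rho=\nu_1/\mu_1+o_t(1)$ at time $t$. The formula for $\cE$ after \eqref{eq:equiv} gives the second claim.

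Finally, \eqref{eq:rough}, \eqref{eq:sharp} and the Cauchy-Schwarz inequality give
\[
\int_1^t|\dot\theta_\perp|\le C\tau_*^{1/3}+o_t(1)t^{1/3}=o_t(1)\,r.
\]
Up to transposes, the nonzero blocks of $J-r(uw^T+wu^T)$ are $W_1(I-ww^T)$ and $W_2,\dots,W_L$. They are bounded in operator norm at time $1$, and their velocities are parts of $\dot\theta_\perp$. This proves the third claim.
\end{proof}

\subsection{The nature of the hidden order}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J=r(uw^T+wu^T)+E$, where $\|E\|=o_t(1)r$. Weyl's inequality gives $\lambda_{\max}(J)=(1+o_t(1))r$ and $\lambda_2(J)\le\|E\|$.

(a) For $T\ge\sqrt{2\|D\|}$, the function
\[
T(\lambda-1)=\lambda_{\max}(J-D/T)-T
\]
has slope between $-1$ and $-1/2$. For large $t$ it has exactly one zero in this range, at $T_c=\lambda_{\max}(J)+O(1)$. So (a) follows from Proposition~\ref{prop:outlier}. We also see that $\lambda\le1$ for $T\ge T_c$, and that
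\begin{equation}\label{eq:linear}
\frac{T_c-T}{2T}\le\lambda-1\le\frac{T_c-T}T\qquad\text{for }\ \varepsilon T_c\le T<T_c.
\end{equation}

(b) Put $\Delta=J-J_0$. By \eqref{eq:sqrt}, $\|\Delta\|_F\le\sqrt{2t}$. For large $t$, every $T\ge\varepsilon T_c$ exceeds both $\sqrt3T_g+1$ and $2\lambda_2(J)$. Theorem~\ref{thm:tap} applies and gives (b).

(c) In view of \eqref{eq:size} and \eqref{eq:linear}, it suffices to bound $\kappa$ in probability, uniformly in $T$. Fix $K_1\ge\max(1,2K,\|D\|)$, and take $t$ so large that $\varepsilon T_c\ge4K_1$. The eigenvalue equation for $v$ gives the convergent series
\[
v=\sum_{j\ge0}\lambda^{-j-1}(\beta J_0-\beta^2D)^j\beta\Delta v.
\]
Let $\mathcal W_j$ be the collection of the $2^j$ products of $j$ factors, each equal to $J_0$ or $D$. Then
\[
|v_i|\le Y_i:=\sum_{j\ge0}(4K_1)^{-j}\sum_{\mathsf W\in\mathcal W_j}|\Delta\mathsf We_i|,
\]
and $Y_i$ does not depend on $T$. Lemma~\ref{lem:deloc} applies to $P=\Delta\mathsf W$ with $\Lambda=C(t)(j+1)K_1^j$. Summing the $L^4$ norms gives $\E[1_\Omega Y_i^4]\le C(t)/N^2$. Hence $\kappa\le N\sum_iY_i^4$, and the right side is bounded in probability.

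(d) Define
\[
m'=\tanh\big(\beta r[(u\cdot m^*)w+(w\cdot m^*)u]\big).
\]
For fixed $\varepsilon$, the TAP equations give
\[
|m^*-m'|\le(\beta\|E\|+\beta^2\|D\|)|m^*|=o_t(1)|m^*|.
\]
Let $m^{\rm in}$ be the input part of $m^*$. Outside the input layer, $m'$ has norm at most $\beta r|w\cdot m^*|\le2|m^{\rm in}|/\varepsilon$. Therefore
\[
|m^*|\le(1+2/\varepsilon)|m^{\rm in}|+o_t(1)|m^*|,
\]
and so $|m^{\rm in}|\ge c\varepsilon|m^*|$. The input part of $m'$ is a multiple of $\xi$, because $\tanh$ is odd and $\xi_i=\pm1$. Thus $m^{\rm in}$ lies within $o_t(1)|m^{\rm in}|$ of the line through $\xi$, which proves (d).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deep NNs with smooth, odd, monotone, nonlinear activations, trained by population gradient flow on a perceptron task, we have derived the late-time melting line proposed by Barney, Winer and Galitski. The instability of the linearized TAP equations is a true continuous transition, and the ordered state is asymptotically the teacher pattern on the input layer. The melting temperature grows as $t^{1/3}$ and is inversely proportional to the test error.

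The proof explains why these two quantities are linked. The nonlinearity of the first layer adds noise that the later layers do not remove. To lower its error, the NN must amplify the teacher direction before this noise enters. The same amplification is the leading eigenvalue of the bond matrix, and it sets $T_c$.

Theorem~\ref{thm:tap} makes no assumption about the data, the activation or the optimizer, beyond the bound on the size of the update. The power law and the identification of the order are specific to our training program. We have not proved them for ReLU or step activations, for finite datasets, or for structured data such as MNIST, where the exponent may be different.

Two parts of the phase diagram also remain open. One is the early stage of training, when $T_c$ is still close to $T_g$ and Proposition~\ref{prop:sharp} shows that linearization is not always reliable. The other is the region far below $T_c$, where a glassy phase may coexist with the learned order.

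\end{document}
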